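# Scenario Enumeration Is Optimal for Value-at-Risk Directed Paths, Directed Cuts and Assignments under All Probability Intervals, Assuming Nonuniform SETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper the worst-case value at risk over $K$ cost scenarios is minimized for a probability model fixed in advance. Let $M$ be the number of maximal scenario sets which the model allows one to reject. Given these sets, $M$ calls of a deterministic solver yield a $K$-approximation. It is shown that every system of probability intervals, and every explicitly listed belief function or finite family of distributions, encodes satisfiability with $\lfloor\log_2 M\rfloor$ variables. This holds for the directed shortest path, directed cut and assignment problems. Under nonuniform forms of the exponential time hypotheses, every class of such models is thereby classified. A finite ratio is achievable in polynomial time (with advice) exactly when $M$ is polynomially bounded, and otherwise time $M^{1-\varepsilon}$ times a polynomial is not enough. For intervals, the exponent is also determined when the confidence level may be missed by a tolerance, up to a constant factor in the tolerance and a shift of the level within it. The lower bounds also hold for the lower α-mean.**

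## I. Introduction

In this paper we consider discrete optimization problems whose element costs are described by $K$ scenarios with imprecise probabilities. Kasperski and Zieliński [1] studied the case in which each probability lies in a given interval. They showed that the worst-case expected cost is approximable within $K$ whenever the deterministic problem is polynomially solvable. On the other hand, the shortest path problem with the value at risk or the lower α-mean admits no finite approximation ratio unless P=NP. They asked for an exact algorithm for the value at risk and for a study of possibilistic models.

Their hardness proof, like the one for the median in [2], uses the uniform distribution. A decision maker, however, does not choose the probabilities, and for some probabilities the problem is as easy as the min-max problem [3]. We therefore ask how much time is needed for *each given* probability model.

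There is an obvious method. The value at risk is the largest cost that remains after a set of scenarios of small probability has been rejected, so one can try all $M$ maximal rejectable sets. Such enumeration is well known in chance constrained programming [5], [6] and for quantile criteria [2]. We show that no model lets one improve its exponent. The consequences below assume nonuniform forms of the Exponential Time Hypothesis (ETH) and of its strong version (SETH) [7], stated in Section II.

1. For the directed shortest path, directed $s$-$t$ cut and assignment problems, every system of intervals encodes satisfiability with $\lfloor\log_2M\rfloor$ variables (Theorem 2). The same is true for explicitly listed belief functions and finite families of distributions. Hence, on any class of such models, either $M$ is polynomially bounded, or no finite ratio can be achieved in time $M^{1-\varepsilon}$ times a polynomial (Theorem 4).
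2. If the interval bounds have a polynomially bounded common denominator, this classification also holds for spanning trees and for undirected paths and cuts.
3. Suppose that the confidence level may be missed by $\delta$. Then it is enough to try $N$ larger sets which cover the rejectable ones, and $N$ can be far smaller than $M$. Consider the problems of item 1 and any class of interval models on which $N$ is superpolynomial. Then tolerance $\varepsilon\delta/48$ cannot be guaranteed at all levels within $\delta$ of the given one in time $N^{1-\varepsilon}$ times a polynomial (Theorem 6).

The closest earlier lower bounds correspond to equal probabilities, where rejectability is a cardinality constraint. They are the SETH bounds for dominating and hitting sets [8], [9], the inapproximability result in [10], and the optimality of covering families in an oracle model [11]. These arguments exploit the symmetry of the constraint, which an arbitrary model lacks.

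We use several known tools. Replacing a negation by a monotone test generalizes Berkowitz's idea for slice functions [12]. Our treatment of weighted thresholds follows Beimel and Weinreb [13], and affine hashing is used as in [14]. Taking a conjunction over a perfect hash family in order to create a gap is an idea of Marx [15].

Section II contains the definitions. In Section III we examine the value at risk at an exact confidence level, and in Section IV with a tolerance. Section V transfers the results to the lower α-mean.

## II. Preliminaries

In a problem $\mathcal P$ we are given elements $E=\{e_1,\dots,e_n\}$ and feasible solutions $\Phi\subseteq2^E$. Element $e_i$ has cost $c_{ij}\ge0$ under scenario $S_j$, $j\in[K]$, and $f(X,S_j)=\sum_{e_i\in X}c_{ij}$. We identify scenarios with their indices and put $\operatorname{supp}(X)=\{j:f(X,S_j)>0\}$. For a vector $w$ we write $w(A)=\sum_{j\in A}w_j$. Logarithms are binary. The *basic problems* are SHORTEST PATH and MINIMUM S-T CUT in directed graphs, and MINIMUM ASSIGNMENT.

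Let $\mathbb P$ be a nonempty closed set of distributions on $[K]$, and let $\nu(A)=\max_{p\in\mathbb P}p(A)$. In the *interval* case [4], $\mathbb P$ is given by $l_j\le p_j\le u_j$, where $L=l([K])\le1\le u([K])$. Then

$$\nu(A)=\min\{\nu_u(A),\nu_l(A)\},\qquad \nu_u(A)=u(A),\qquad \nu_l(A)=l(A)+1-L. \tag{1}$$

Let $\mathrm F(X,p)$ be the random cost of $X$ under $p$. For $\alpha\in(0,1]$, its value at risk $\mathbf{VaR}_\alpha$ is the least $t$ with $\Pr[\mathrm F(X,p)\le t]\ge\alpha$. In MIN-VAR $\mathcal P$ we minimize

$$V_\alpha(X)=\max_{p\in\mathbb P}\mathbf{VaR}_\alpha[\mathrm F(X,p)].$$

The minimum is denoted by $\mathrm{OPT}_\alpha$.

Throughout, $\beta=1-\alpha$. A set $A$ is *rejectable* if $\nu(A)\le\beta$. The set $[K]$ is never rejectable. We have $V_\alpha(X)\le t$ exactly when $\{j:f(X,S_j)>t\}$ is rejectable. Hence

$$V_\alpha(X)=\min_{A\text{ rejectable}}\ \max_{j\notin A}f(X,S_j). \tag{2}$$

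In particular, $V_\alpha(X)=0$ if and only if $\operatorname{supp}(X)$ is rejectable.

An algorithm has *tolerance* $\delta\in[0,\alpha)$ and *ratio* $\rho$ at level $\alpha$ if it returns $X$ with $V_{\alpha-\delta}(X)\le\rho\,\mathrm{OPT}_\alpha$. A *finite ratio* may be an arbitrary function of the instance. A *model* is a triple $(\mathbb P,\alpha,\delta)$ with rational data. We denote the length of its description by $m\ge K$, and the length of a whole instance by $|I|\ge m$. A model determines two numbers:

- $M$ is the number of inclusion-maximal rejectable sets.
- $N$ is the least size of a *cover*, i.e. a family of sets $B$ with $\nu(B)\le\beta+\delta$ such that each rejectable set is contained in one of them.

Clearly $N\le M\le2^K$, and $N=M$ when $\delta=0$.

For example, $l_j=0$ and $u_j=\lambda/K$ give $M=\binom{K}{\lfloor\beta K/\lambda\rfloor}$. A possibility distribution $\pi$ has $\nu(A)=\max_{j\in A}\pi_j$, so $M=1$. Now take $\pi=(1,1,1/K,\dots,1/K)$ and replace it by its necessity–possibility intervals, as suggested in [1]. For fixed $\alpha\in(0,1)$ and large $K$ this raises $M$ from $1$ to $\binom{K-2}{\lfloor\beta K\rfloor}$.

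A *test* is a condition on $A\subseteq[K]$ of the form $\sum_i a_i\psi_i(A)\ge a$. Here $a_i\ge0$ and $a$ are integers written in binary, and each $\psi_i$ is a conjunction or a disjunction of conditions $[j\in A]$. Rational coefficients and strict inequalities are reduced to this form by scaling. A *threshold formula* is an AND/OR formula whose leaves are tests.

A *threshold description* of a model is a threshold formula for $[\nu(A)>\beta]$. We count its length in $m$. The usual models have short descriptions:

- Intervals need a conjunction of two tests, by (1).
- A listed family of distributions, or its convex hull, needs a disjunction of tests.
- A belief function with listed focal sets $E_i$ and masses $a_i$ needs one test, since $\nu(A)=\sum_ia_i[A\cap E_i\ne\emptyset]$. This includes possibility distributions and generalized p-boxes [16].

Since the model is fixed, we allow an algorithm to be tailored to it. An algorithm *with advice* may read a string that depends only on the model and on the input length. The length of this string counts toward the running time. For $k$-SAT, the advice depends only on the number $q$ of variables. We use the hypotheses of [7] in the following nonuniform form.

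**ETH.** There is $c>0$ such that every algorithm with advice for 3-SAT needs time exceeding $2^{cq}$ for all sufficiently large $q$.

**SETH.** For every $\varepsilon>0$ there is $k$ such that every algorithm with advice for $k$-SAT needs time exceeding $2^{(1-\varepsilon)q}$ for all sufficiently large $q$.

These are stronger than the uniform hypotheses. They let us treat all classes of models, including undecidable ones and those with only sparse values of $K$. The reductions in Theorems 2, 3 and 5 are unconditional.

## III. The Value at Risk Criterion

### A. Exact and Approximation Algorithms

We first record the enumeration method.

*Theorem 1:* Given a cover of size $N$, tolerance $\delta$ and ratio $K$ are achieved by solving $N$ deterministic instances of $\mathcal P$. With $N$ calls of a $\rho$-approximation algorithm for MIN-MAX $\mathcal P$, the ratio is $\rho$. In particular, $M$ exact min-max computations solve MIN-VAR $\mathcal P$.

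*Proof:* For each $B$ in the cover, compute a solution $X_B$ which minimizes $\max_{j\notin B}f(X,S_j)$ within $\rho$. Solving $\mathcal P$ for the costs $\sum_{j\notin B}c_{ij}$ gives $\rho=K$. Return the solution for which this maximum is smallest. By (2), its maximum is an upper bound on its value $V_{\alpha-\delta}$. Some $B$ contains the set rejected by an optimal solution in (2), and for this $B$ the maximum is at most $\rho\,\mathrm{OPT}_\alpha$. ■

The cover depends only on the model, so it can serve as advice. For intervals whose bounds are multiples of $1/Q$, the maximal rejectable sets can also be generated directly. Put $a_u=\min_{j\notin A}u_j$ and $a_l=\min_{j\notin A}l_j$. A rejectable set $A$ is maximal if and only if

$$\nu_u(A)+a_u>\beta\quad\text{and}\quad\nu_l(A)+a_l>\beta. \tag{3}$$

Dynamic programming over the states $(u(A),l(A),a_u,a_l)$ therefore lists these sets with delay polynomial in $K$ and $Q$.

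### B. A Reduction for Every Model

The first lemma turns formulas into instances.

*Lemma 1:* Given a threshold formula $F$, one can build in polynomial time an instance of any basic problem, with costs in $\{0,1\}$, such that for each $A\ne[K]$

$$F(A)=1\iff\operatorname{supp}(X)\subseteq A\text{ for some }X\in\Phi .$$

*Proof:* We first build an acyclic $s$-$t$ network, some of whose arcs are labeled by scenarios, such that $F(A)=1$ exactly when some $s$-$t$ path has all its labels in $A$. The condition $[j\in A]$ is a single arc labeled $j$. Conjunction and disjunction correspond to series and parallel composition.

Consider a test $\sum_{i=1}^ra_i\psi_i\ge a$. If $a\le0$, an unlabeled arc represents it. Otherwise choose $d$ so that $a$ and all $a_i$ are less than $2^d$. The test holds exactly when the binary addition of $2^d-a$ and the numbers $a_i\psi_i$ leaves a positive carry after $d$ columns.

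The network performs this addition column by column, and its nodes store a counter in $\{0,\dots,2r+2\}$. In each column it first adds the corresponding bit of $2^d-a$ to the counter. Then, for each $a_i$ having a one in this column, a path may either keep the counter, or cross a copy of the network for $\psi_i$ and increase the counter by one. At the end of the column the counter is halved and rounded down. The final nodes with a positive counter are joined to $t$. By induction, the counter on a path with labels in $A$ never exceeds its true value, and the path that takes all available increments attains this value.

For SHORTEST PATH, an arc labeled $j$ costs $1$ under $S_j$, and all other costs are $0$. To ensure feasibility, we add an arc $(s,t)$ that costs $1$ under every scenario.

For MINIMUM ASSIGNMENT, take a left copy of each node except $t$ and a right copy of each node except $s$. Each arc joins the left copy of its tail to the right copy of its head. The two copies of each inner node are joined at cost $0$. Since the network is acyclic, perfect matchings correspond to $s$-$t$ paths with the same costs.

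For MINIMUM S-T CUT, consider $F^*(A)=1-F([K]\setminus A)$. This is again a threshold formula: we exchange conjunctions with disjunctions everywhere and replace each bound $a$ by $\sum_ia_i-a+1$. In the network for $F^*$, let an arc labeled $j$ cost $1$ under $S_j$ only, and let an unlabeled arc cost $1$ under all scenarios. A cut with support in $A\ne[K]$ exists exactly when no $s$-$t$ path has all its labels outside $A$. This means $F^*([K]\setminus A)=0$, that is, $F(A)=1$. ■

Threshold formulas are monotone, so they cannot express negation directly. We represent a bit by a *pair* $(F^0,F^1)$ of threshold formulas. The pair *shows* $c$ on $A$ if $F^c(A)=1$. It is *ambiguous* on $A$ if it shows both bits.

The sum modulo 2 of pairs $F$ and $G$ is the pair given by

$$(F^0\wedge G^c)\vee(F^1\wedge G^{1-c}),\qquad c=0,1.$$

By balanced recursion, an affine function of $d$ pairs over $GF(2)$ is represented by a pair built from $O(d^2)$ copies of them. It shows $c$ exactly when one can select a shown bit from each pair involved so that the function has value $c$. In particular, it is unambiguous if its arguments are.

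Let $\beta_1\le\beta_2<1$. A *reader* for $(\beta_1,\beta_2)$ consists of finite nonempty sets $\Gamma,\Omega$ and a list of $d$ pairs for each $(h,v)\in\Gamma\times\Omega$. It *reads* a set $W\subseteq\{0,1\}^d$ if the following conditions hold.

- **(R1)** For each $z\in W$ there is $A$ with $\nu(A)\le\beta_1$ such that, for every $h$, some list $(h,v)$ shows $z_1,\dots,z_d$ on $A$.
- **(R2)** For each $B$ with $\nu(B)\le\beta_2$ there is $h$ such that, for every $v$, no pair in the list $(h,v)$ is ambiguous on $B$.

The set $W$ is not a part of the description of the reader.

*Lemma 2:* Given a reader of $W$ and a CNF formula $\varphi$ with $q$ variables, one can build in randomized polynomial time an instance of any basic problem with the following properties. If $\varphi$ is unsatisfiable, then $\nu(\operatorname{supp}(X))>\beta_2$ for all $X\in\Phi$. If $\varphi$ is satisfiable and $2^q\le|W|$, then with probability at least $1/2$ some $X\in\Phi$ has $\nu(\operatorname{supp}(X))\le\beta_1$.

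*Proof:* Choose a uniformly random affine map $\xi:\{0,1\}^d\to\{0,1\}^q$. For each list $(h,v)$, form the pairs $(G_i^0,G_i^1)$ representing the coordinates of $\xi$. Let $\varphi_{h,v}$ arise from $\varphi$ by substituting $G_i^1$ for the literal $x_i$ and $G_i^0$ for $\overline x_i$. We apply Lemma 1 to

$$F=\bigwedge_{h\in\Gamma}\ \bigvee_{v\in\Omega}\varphi_{h,v}.$$

Assume that $F(B)=1$ and $\nu(B)\le\beta_2$. Take $h$ from (R2), and take $v$ with $\varphi_{h,v}(B)=1$. Some string $z$ agrees with all the bits shown by this list on $B$. Each substituted literal which is true on $B$ is then true under the assignment $\xi(z)$. Hence $\varphi$ is satisfiable.

Assume now that $x$ satisfies $\varphi$. The events $\xi(z)=x$, $z\in W$, are pairwise independent, and the expected number of them that occur is $\mu=|W|2^{-q}\ge1$. By the second moment inequality, one of them occurs with probability at least $\mu^2/(\mu^2+\mu)\ge1/2$. The set $A$ given by (R1) for this $z$ satisfies $F$. ■

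The key observation is that every model supplies its own negations. For $j\in[K]$ consider the pair

$$F_j^1(A)=[j\in A],\qquad F_j^0(A)=[\nu(A\cup\{j\})>\beta_2]. \tag{4}$$

If it is ambiguous on $B$, then $j\in B$, and so $\nu(B)>\beta_2$. Thus the pairs (4) always satisfy (R2).

*Theorem 2:* Let $\mathcal P$ be a basic problem. There is a randomized polynomial time algorithm, without advice, which takes a model with a threshold description and a CNF formula $\varphi$ with at most $\log M$ variables, and builds an instance of MIN-VAR $\mathcal P$ with this model. If $\varphi$ is unsatisfiable, then $\mathrm{OPT}_\alpha\ge1$. If $\varphi$ is satisfiable, then $\mathrm{OPT}_\alpha=0$ with probability at least $1/2$.

*Proof:* Put $\beta_1=\beta_2=\beta$ and use the single list of pairs (4). The formula $F_j^0$ is obtained by fixing $[j\in A]=1$ in the threshold description. On a maximal rejectable set, this list shows the characteristic vector of the set. So it reads a set of size $M$, and Lemma 2 applies. ■

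### C. Spanning Trees and Undirected Graphs

The network of Lemma 1 relies on the directions of its arcs. For intervals with small denominators it can be avoided.

We need the following procedure, which is used again in Section IV. Let $b,g\ge1$ be integers, and let $\kappa$ be a function on sets of scenarios with $\kappa(\emptyset)=1$. To *scan* a set, list its elements in increasing order and repeatedly cut off the shortest initial segment $J$ with $\kappa(J)\ge2^b$. Stop when $g$ segments have been cut off or no such segment exists. The segments $J_1,\dots,J_r$ are the *blocks*. If $r<g$, the *pieces* are the blocks without their last elements, together with the uncut rest. There are at most $g$ pieces, and each has $\kappa<2^b$.

*Theorem 3:* Let the interval bounds be multiples of $1/Q$, and suppose that

$$b=\lfloor(\log M)/g-5\log(2KQ)\rfloor\ge1.$$

Let $\mathcal P$ be MINIMUM SPANNING TREE, or SHORTEST PATH or MINIMUM S-T CUT in undirected multigraphs. Using advice that depends on the model and $g$, a CNF formula $\varphi$ with $gb$ variables can be transformed into an instance of MIN-VAR $\mathcal P$ with this model, so that $\mathrm{OPT}_\alpha=0$ if and only if $\varphi$ is satisfiable. The time is polynomial in $2^b$, $m$ and $|\varphi|$.

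*Proof:* Let $A$ be a maximal rejectable set, and let $a_u,a_l$ be as in (3). Call $j$ *free* if $u_j\ge a_u$ and $l_j\ge a_l$. All other scenarios belong to $A$. Scan the free scenarios, where $\kappa(J)$ is the number of sets $C\subseteq J$ with $u(C)=u(A\cap J)$ and $l(C)=l(A\cap J)$.

If $r<g$, then $A$ is determined by the following data:

- the numbers $a_u$, $a_l$ and $r$;
- the last element of each block, and whether it belongs to $A$;
- for each piece $J$, the sums $u(A\cap J)$ and $l(A\cap J)$, and one of the fewer than $2^b$ sets with these sums.

The number of such sets $A$ is thus at most

$$K^2g\big(2K(KQ+1)^2\big)^g2^{bg}<(2KQ)^{5g}2^{bg}\le M.$$

So some $A$ has $g$ blocks. Fix it and let $D=A\setminus\bigcup_iJ_i$. In each block choose distinct sets $C_{i,a}$, $a\in\{0,1\}^b$, among those counted by $\kappa(J_i)$. These sets and $D$ form the advice.

Split the variables of $\varphi$ into $g$ groups of size $b$, and regard $C_{i,a}$ as the assignment $a$ to group $i$. We may assume that no clause is empty. Form the following lists of sets: the list $\{D\}$; for each $i$, the list of all $C_{i,a}$; and for each clause, the list of all $C_{i,a}$ which satisfy it.

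Represent a set by an edge which costs $1$ under the scenarios in the set and $0$ otherwise. For trees and paths, each list is a bundle of parallel edges and the bundles are joined in series. For cuts, each list is an $s$-$t$ path and the paths are joined in parallel. In all cases $\mathrm{OPT}_\alpha=0$ exactly when some rejectable set $B$ contains a member of each list.

For any $a_1,\dots,a_g$, the set $D\cup\bigcup_iC_{i,a_i}$ has the same values of $\nu_u$ and $\nu_l$ as $A$, and it omits only free scenarios. By (3), it is a maximal rejectable set. A satisfying assignment therefore gives a suitable $B$.

Conversely, a suitable $B$ contains a set of this form, and so it equals every such set that it contains. Hence $B$ contains exactly one $C_{i,a}$ for each $i$, namely $B\cap J_i$. These sets define an assignment satisfying all the clauses. ■

### D. The Classification

*Theorem 4:* Let $\mathcal P$ be a basic problem, and let $\mathcal C$ be any class of models with threshold descriptions and $\delta=0$. Consider algorithms with advice for MIN-VAR $\mathcal P$ restricted to $\mathcal C$.

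1. If $M$ is bounded on $\mathcal C$ by a polynomial in $m$, then ratio $K$ is achievable in polynomial time.
2. Otherwise, ratio $K$ is achievable in time $M|I|^{O(1)}$. Under ETH, no finite ratio is achievable in polynomial time. Under SETH, no finite ratio is achievable in time $M^{1-\varepsilon}|I|^{O(1)}$ for any $\varepsilon>0$.

The same holds for the problems of Theorem 3 if $\mathcal C$ consists of interval models with $Q$ bounded by a polynomial in $m$.

*Proof:* The upper bounds follow from Theorem 1. In case 2, the class contains a sequence of models with $m=M^{o(1)}$. Assume that a finite ratio is achieved in time $M^{\zeta}|I|^d$, where $0\le\zeta<1$ and $d\ge1$. Then the algorithm returns a solution of value $0$ whenever one exists, and this can be checked with the threshold description.

For a model in the sequence, let $q=\lfloor\log M\rfloor\le m$. A $k$-CNF formula with $q$ variables is described by $O(q^k)$ bits, so the instance of Theorem 2 has length $M^{o(1)}$. We thus decide $k$-SAT in time $2^{(\zeta+o(1))q}$, with one-sided error at most $1/2$. The advice consists of the model and of the advice of the assumed algorithm for all lengths that can occur. By the union bound, $O(q^k)$ fixed random strings suffice for all formulas [18], and we add them to the advice.

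This works for each $k$ and for infinitely many $q$, which contradicts SETH. For $\zeta=0$ it contradicts ETH.

For the problems of Theorem 3, take $q=gb=(1-o(1))\log M$. The time becomes $2^{(\zeta+O(d/g)+o(1))q}$, and it is enough to choose a large constant $g$. ■

For explicit sequences of models, Theorem 2 needs only the usual SETH for randomized algorithms. For instance, fix rational $\alpha\in(0,1)$ and $\lambda\ge1$, and take the intervals $[0,\lambda/K]$. The best exponent of $2^K$ is then $H((1-\alpha)/\lambda)$, where $H$ is the binary entropy.

## IV. The Value at Risk Criterion with a Tolerance

The pairs (4) detect that a single scenario is missing. They are useless for scenarios whose probabilities are much smaller than the tolerance, since a solution may then reject many additional ones. In this section we encode bits in groups of such scenarios. The next lemma shows that the absence of a small cover yields a suitable code.

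*Lemma 3:* Let $\mathcal D$ and $\mathcal B$ be families of subsets of $[K]$. Suppose that each member of $\mathcal D$ is contained in a member of $\mathcal B$, and that at least $2^b$ members of $\mathcal B$ are needed to cover $\mathcal D$ in this sense. Then there are $C_a\in\mathcal D$, $a\in\{0,1\}^b$, such that each $B\in\mathcal B$ contains $C_a$ for fewer than $\Lambda=6(K+1)$ indices $a$.

*Proof:* The optimum of a set cover problem with $t$ points is at most $1+\ln t$ times its fractional optimum [17]. Since $|\mathcal D|\le2^K$, the fractional optimum here is at least $2^b/(K+1)$. By linear programming duality, there is a distribution on $\mathcal D$ with $\Pr[C\subseteq B]\le(K+1)2^{-b}$ for all $B\in\mathcal B$.

Draw the sets $C_a$ independently from it. A fixed $B$ contains at least $\Lambda$ of them with probability at most

$$(K+1)^\Lambda/\Lambda!\le(e/6)^\Lambda<2^{-K}.$$

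The union bound over $\mathcal B$ completes the proof. ■

*Theorem 5:* Fix a basic problem $\mathcal P$, a rational $\varepsilon\in(0,1)$ and an integer $g\ge1$. There is a constant $c$ for which the following holds. Take any interval model with $\delta>0$, and put $\sigma=\varepsilon\delta/24$. Then there are a level $\alpha'\in\{\alpha,\alpha-2\sigma,\alpha-4\sigma\}$ and a randomized reduction with advice which maps each CNF formula $\varphi$ with

$$1\le q\le(1-\varepsilon-1/g)\log N-c\log(2K) \tag{5}$$

variables to an instance of MIN-VAR $\mathcal P$ with the given intervals, so that:

- if $\varphi$ is satisfiable, then $\mathrm{OPT}_{\alpha'}=0$ with probability at least $1/2$;
- if $\varphi$ is unsatisfiable, then $\mathrm{OPT}_{\alpha'-\sigma}\ge1$.

The reduction takes time $N^{O(1/g)}(m+|\varphi|)^{c}$, where the constant in $O(\cdot)$ is absolute.

*Proof:* By Lemma 2, it suffices to construct a reader of a set of size at least $2^q$, for $\beta_1=1-\alpha'$ and $\beta_2=\beta_1+\sigma$. The reader will be the advice. Put

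$$b=\lceil(\log N)/g\rceil,\qquad\eta=\sigma/g,\qquad\Delta=\delta/(2g).$$

Then $\delta\ge24\sigma$ and $\eta\le\Delta/2$. For large $c$, (5) gives $b\ge1$ and $2^b\ge g$.

*Step 1: firm and tight sets.* Call a rejectable set $A$ *firm* if $\nu(A\cup\{j\})>\beta+\sigma$ for all $j\notin A$. Call a set $A$ *tight* if $\beta<\nu(A)\le\beta+\sigma$. A maximal rejectable set is firm, or it becomes tight when a suitable scenario is added. So every rejectable set is contained in a firm or a tight set.

Each tight set has one of two *modes*. The mode defines vectors $w,w'$ and numbers $\theta,\beta_1$ as shown in Table I.

TABLE I. THE TWO MODES OF A TIGHT SET

| Mode | Condition | $w$ | $w'$ | $\theta$ | $\beta_1$ |
|---|---|---|---|---|---|
| upper | $\nu_l(A)>\beta+3\sigma$ | $u$ | $l$ | $\beta+3\sigma$ | $\beta+2\sigma$ |
| lower | $\nu_l(A)\le\beta+3\sigma$ | $l$ | $u$ | $\beta$ | $\beta+4\sigma$ |

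In both modes, (1) gives

$$\beta<\nu_w(A)\le\beta_1-\sigma,\qquad\nu_{w'}(A)>\theta. \tag{6}$$

A scenario $j$ is *heavy* if $w_j>\delta$, and *light* otherwise.

*Step 2: a large class.* For a tight set $A$ and a set $J$ of light scenarios, let $t(A,J)$ be $w(A\cap J)$ rounded down to a multiple of $\eta$. Define

$$\mathcal D(A,J)=\{C\subseteq J:\ t(A,J)\le w(C)<t(A,J)+\eta,\ \ w'(C)\ge w'(A\cap J)\}.$$

Let $\kappa(A,J)$ be the least number of sets $B\subseteq J$ with $w(B)\le t(A,J)+\Delta$ needed to cover $\mathcal D(A,J)$. Scan the light scenarios with the function $\kappa(A,\cdot)$.

If the scan gives $r<g$ blocks, the *type* of $A$ records its mode, its blocks, which of their last elements belong to $A$, and the values $t(A,J)$ for all blocks and pieces $J$. Since $w(J)\le K\delta$, each $t(A,J)$ has at most $24gK/\varepsilon+1$ possible values. So there are fewer than $(2K)^{c_0}$ types, where $c_0$ depends only on $\varepsilon$ and $g$.

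Let $\mathcal A$ be the class of all tight sets of one type, and let $\mathcal H$ be the family of their heavy parts. For a piece $J$, take $A\in\mathcal A$ with the *smallest* value $w'(A\cap J)$. Then $\mathcal D(A,J)$ contains $A'\cap J$ for every $A'\in\mathcal A$. So all these intersections are covered by fewer than $2^b$ sets of weight $w$ at most $t(A,J)+\Delta$.

Enlarge each member of $\mathcal A$, on every piece, to such a covering set. By (6), the enlarged set has

$$\nu\le\nu_w\le\beta+3\sigma+g\Delta\le\beta+\delta .$$

At most $|\mathcal H|2^{b(r+1)}$ different sets arise in this way.

Suppose that no tight set has $g$ blocks. Then the firm sets and the enlarged sets of all types form a cover. Hence there are at least $N(2K)^{-c_0}$ firm sets, or some class satisfies

$$|\mathcal H|\,2^{br}\ge N\,2^{-b}(2K)^{-c_0}. \tag{7}$$

In the first case, the pairs (4) with $\beta_1=\beta$ and $\beta_2=\beta+\sigma$ read the characteristic vectors of the firm sets, and we are done.

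If some tight set $A$ has $g$ blocks, then (7) holds for the class $\mathcal A=\{A\}$. So it remains to treat a class $\mathcal A$ satisfying (7). Its members share their mode, their blocks $J_1,\dots,J_r$ and the values $t_i=t(A,J_i)$. We take $\beta_1$ from Table I.

*Step 3: codes.* Let $z_i$ be the *largest* value of $w'(A\cap J_i)$ over $A\in\mathcal A$. Apply Lemma 3 to $\mathcal D(A,J_i)$ for a set $A$ attaining it. We obtain sets $C_{i,a}\subseteq J_i$, $a\in\{0,1\}^b$, with

$$t_i\le w(C_{i,a})<t_i+\eta,\qquad w'(C_{i,a})\ge z_i. \tag{8}$$

Call block $i$ *overfull* in $B$ if $w(B\cap J_i)>t_i+\Delta$. If it is not overfull, then $C_{i,a}\subseteq B$ for fewer than $\Lambda$ indices $a$.

Write $B^\circ=B\setminus\bigcup_iJ_i$. Let $F_0(B)$ be the threshold formula which states that $B$ contains some $C_{i,a}$ for each $i\in[r]$, and that

$$\nu_w(B^\circ)+\sum_it_i>\beta-\sigma,\qquad\nu_{w'}(B^\circ)+\sum_iz_i>\theta. \tag{9}$$

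We prove two claims.

(a) *Let $A\in\mathcal A$ and $A^*=A^\circ\cup\bigcup_iC_{i,a_i}$, with arbitrary indices $a_i$. Then $\nu(A^*)\le\beta_1$ and $F_0(A^*)=1$. For each heavy $j$, the pair (4) shows $[j\in A]$ on $A^*$.*

By (8), $|w(A^*)-w(A)|\le r\eta\le\sigma$ and $w'(A^*)\ge w'(A)$. So (6) gives

$$\beta-\sigma<\nu_w(A^*)\le\beta_1,\qquad\nu_{w'}(A^*)>\theta .$$

Inequalities (9) also follow from (6), since $t_i>w(A\cap J_i)-\eta$ and $z_i\ge w'(A\cap J_i)$.

A heavy $j\in A$ belongs to $A^*$. For a heavy $j\notin A$ we have

$$\nu_w(A^*\cup\{j\})>\beta-\sigma+\delta\ge\beta_2.$$

In the upper mode, $\nu_{w'}(A^*\cup\{j\})>\theta=\beta_2$. In the lower mode, $u_j\ge l_j>\delta$, so $\nu_{w'}(A^*\cup\{j\})>\beta+\delta\ge\beta_2$. Thus the pair shows $0$, which proves (a).

(b) *If $F_0(B)=1$ and $\nu(B)\le\beta_2$, then fewer than $\varepsilon g$ blocks are overfull in $B$.*

Choose sets $C_{i,a_i}\subseteq B$, and let $B_0=B^\circ\cup\bigcup_iC_{i,a_i}\subseteq B$. By (8) and (9), $\nu_w(B_0)>\beta-\sigma$ and $\nu_{w'}(B_0)>\theta$.

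If $\nu_w(B)\le\beta_2$, then $w(B\setminus B_0)<6\sigma$, because $\beta_2\le\beta+5\sigma$. Otherwise $\nu_{w'}(B)\le\beta_2$. This is impossible in the upper mode, where $\theta=\beta_2$. In the lower mode it gives $l(B\setminus B_0)\le u(B\setminus B_0)<5\sigma$. So $w(B\setminus B_0)<6\sigma$ in all cases.

An overfull block contributes more than $\Delta-\eta\ge\delta/(4g)$ to $w(B\setminus B_0)$. The number of such blocks is thus less than $24g\sigma/\delta=\varepsilon g$, which proves (b).

*Step 4: the reader.* We handle the overfull blocks by erasure correction, and the remaining ambiguity by hashing.

Let $r'=\max\{r-\lfloor\varepsilon g\rfloor,0\}$. Identify $\{0,1\}^b$ with $GF(2^b)$ by means of a basis, and fix $r$ distinct points of this field. A *message* is a string of $br'$ bits, regarded as a polynomial with $r'$ coefficients. It is encoded by the values $a_1,\dots,a_r$ of the polynomial at the fixed points. For each $R\subseteq[r]$ with $|R|=r'$, interpolation expresses the bits of the message as $GF(2)$-linear functions of the bits of $a_i$, $i\in R$.

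Put $\Lambda'=g\Lambda$. A random map from $\{0,1\}^b$ to $[\Lambda'^2]$ is injective on a given set of at most $\Lambda'$ indices with probability at least $1/2$. There are at most $2^{b\Lambda'}$ nonempty sets of this kind. So there is a family $\Pi$ of $b\Lambda'+1$ maps such that each of these sets is mapped injectively by some $\pi\in\Pi$.

Let $\Gamma$ consist of all $(R,\pi)$ as above, and let $\Omega=[\Lambda'^2]^r$. Fix $h=(R,\pi)$ and $v\in\Omega$. For $i\in R$, we represent bit number $k$ of $a_i$ by the pair

$$F_0(B)\wedge\bigvee\big\{[C_{i,a}\subseteq B]:\ \pi(a)=v_i,\ \text{bit $k$ of $a$ is }y\big\},\qquad y=0,1. \tag{10}$$

The list $(h,v)$ consists of the pairs (4) for all heavy scenarios, followed by the pairs for the message bits. The latter are obtained from (10) by the linear functions belonging to $R$. Let $W$ consist of all strings formed by the characteristic vector of a member of $\mathcal H$ and a message.

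To check (R1), take $A\in\mathcal A$ with the required heavy part. Encode the message as $a_1,\dots,a_r$ and form $A^*$. For $h=(R,\pi)$ choose $v_i=\pi(a_i)$. By (a), the pairs (4) and (10) show the required bits on $A^*$, and hence so do the message pairs.

To check (R2), let $\nu(B)\le\beta_2$. The pairs (4) are unambiguous on $B$. If $F_0(B)=0$, the pairs (10) show nothing, and any $h$ is suitable. Otherwise, by (b), we can choose a set $R$ of $r'$ blocks that are not overfull. At most $\Lambda'$ indices $a$ satisfy $C_{i,a}\subseteq B$ for some $i\in R$. Choose $\pi$ injective on them. Then for each $v$ and each $i\in R$, at most one index $a$ has both $C_{i,a}\subseteq B$ and $\pi(a)=v_i$. So the pairs (10) are unambiguous, and so are the message pairs.

Finally, (7) and $b\le(\log N)/g+1$ give

$$\log|W|\ge\log N-b-\varepsilon gb-c_0\log(2K)\ge(1-\varepsilon-1/g)\log N-(c_0+g+1)\log(2K).$$

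By (5), this is at least $q$ for large $c$. Since $b\le K$ and $g$ is fixed, $|\Gamma|$ and $|\Omega|$ are polynomial in $K$. The size of the reader is thus $2^b\le2N^{1/g}$ times a polynomial in $m$, and Lemma 2 completes the proof. ■

Recall that tolerance $\delta$ and ratio $K$ are achievable with advice in time $N|I|^{O(1)}$. The next theorem gives the converse.

*Theorem 6:* Let $\mathcal P$ be a basic problem, and consider algorithms with advice.

1. Assume SETH and let $\varepsilon\in(0,1)$ be rational. Take any class of interval models with $\delta>0$ on which $N$ is not bounded by a polynomial in $m$, and put $\sigma=\varepsilon\delta/48$. Then no algorithm running in time $N^{1-\varepsilon}|I|^{O(1)}$ on this class has tolerance $\sigma$ and a finite ratio at each of the levels $\alpha$, $\alpha-2\sigma$ and $\alpha-4\sigma$.
2. Assume ETH and take any class of interval systems. A finite ratio is achievable in polynomial time for every fixed rational pair $0<\delta<\alpha\le1$ if and only if $N$ is polynomially bounded on the class for every such pair.

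*Proof:* For part 1, choose a sequence of models with $m=N^{o(1)}$ and apply Theorem 5 with $\varepsilon/2$. It handles $k$-CNF formulas with

$$q=(1-\varepsilon/2-1/g-o(1))\log N$$

variables. Run the assumed algorithm at level $\alpha'$, and accept if its solution has $V_{\alpha'-\sigma}(X)=0$. If the algorithm takes time $N^{1-\varepsilon}|I|^d$, where $d\ge1$, the total time is $N^{1-\varepsilon+O(d/g)+o(1)}$. For a large constant $g$ this is at most $2^{(1-\varepsilon/4)q}$ far enough along the sequence, for every $k$. We remove the randomness as in Theorem 4 and obtain a contradiction with SETH.

In part 2, sufficiency follows from Theorem 1. Assume that $N$ is not polynomially bounded for some $(\alpha,\delta)$, and apply Theorem 5 with $\varepsilon=1/2$. The three levels and the tolerance $\sigma$ are now fixed. Polynomial algorithms for them, of degree at most $d$, would solve 3-SAT in time $2^{O(dq/g)}$ for infinitely many $q$. Since $g$ is arbitrary, this contradicts ETH. ■

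## V. The Lower α-Mean Criterion

We now turn to the minimization of

$$T_\alpha(X)=\max_{p\in\mathbb P}\frac1\alpha\int_0^\alpha\mathbf{VaR}_\tau[\mathrm F(X,p)]\,\mathrm d\tau .$$

Let $\gamma>0$ be the least value of $\nu(A)-\beta$ over the sets $A$ that are not rejectable. It depends only on the model. If $\alpha$ and the interval bounds are multiples of $1/Q$, then $\gamma\ge1/Q$.

*Theorem 7:* Theorems 4 and 6 remain true for the lower α-mean, with the ratio $K$ replaced by $K\alpha/\gamma$.

*Proof:* We show that

$$(\gamma/\alpha)V_\alpha(X)\le T_\alpha(X)\le V_\alpha(X). \tag{11}$$

The second inequality holds because quantiles are nondecreasing in the level. For the first, let $t=V_\alpha(X)$. By (2), the set $\{j:f(X,S_j)\ge t\}$ is not rejectable. So it has probability at least $1-\alpha+\gamma$ under some $p\in\mathbb P$. For this $p$ we have $\mathbf{VaR}_\tau\ge t$ for all $\tau\in(\alpha-\gamma,\alpha]$, which gives (11).

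By (11), the two criteria vanish on the same solutions at each level, so all the lower bounds carry over. The solution $X$ from Theorem 1 satisfies

$$T_{\alpha-\delta}(X)\le V_{\alpha-\delta}(X)\le K\,\mathrm{OPT}_\alpha\le(K\alpha/\gamma)\min_{Y\in\Phi}T_\alpha(Y).\qquad■$$

## VI. Conclusion

In this paper we have determined, under nonuniform SETH, the exponent of the time needed to approximate the value at risk and the lower α-mean for directed paths, directed cuts and assignments. For every class of interval models, and more generally of models with threshold descriptions, it is given by the number of maximal rejectable sets. Enumerating these sets yields a finite ratio, and a smaller power of their number yields none unless that number is polynomially bounded. For intervals with a tolerance, the covering number takes over this role.

Some questions remain open. Theorem 6 loses a constant factor in the tolerance and shifts the level slightly, and we do not know whether this can be avoided. For spanning trees and undirected graphs we have treated only zero tolerance and polynomially bounded denominators. Finally, our argument does not cover all sets of distributions given by linear programs, since we do not know short threshold descriptions for them.

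## References

[1] A. Kasperski and P. Zieliński, "A robust approach to a class of uncertain optimization problems with imprecise probabilities," in *Proc. FUZZ-IEEE*, 2016.

[2] A. Kasperski and P. Zieliński, "Combinatorial optimization problems with uncertain costs and the OWA criterion," *Theoretical Computer Science*, vol. 565, pp. 102–112, 2015.

[3] H. Aissi, C. Bazgan, and D. Vanderpooten, "Min-max and min-max regret versions of combinatorial optimization problems: a survey," *European Journal of Operational Research*, vol. 197, pp. 427–438, 2009.

[4] L. M. de Campos, J. F. Huete, and S. Moral, "Probability intervals: a tool for uncertain reasoning," *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, vol. 2, pp. 167–196, 1994.

[5] D. Dentcheva, A. Prékopa, and A. Ruszczyński, "Concavity and efficient points of discrete distributions in probabilistic programming," *Mathematical Programming*, vol. 89, 2000.

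[6] G. Van Dessel and F. Glineur, "Presolve techniques for quasi-convex chance constraints with finite-support low-dimensional uncertainty," arXiv:2504.05785, 2025.

[7] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *Journal of Computer and System Sciences*, vol. 62, 2001.

[8] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. SODA*, 2010.

[9] M. Cygan *et al.*, "On problems as hard as CNF-SAT," *ACM Transactions on Algorithms*, vol. 12, 2016.

[10] Karthik C. S., B. Laekhanukit, and P. Manurangsi, "On the parameterized complexity of approximating dominating set," *Journal of the ACM*, vol. 66, 2019.

[11] B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma, "Optimally repurposing existing algorithms to obtain exponential-time approximations," in *Proc. SODA*, 2024.

[12] S. J. Berkowitz, "On some relationships between monotone and non-monotone circuit complexity," Technical Report, University of Toronto, 1982.

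[13] A. Beimel and E. Weinreb, "Monotone circuits for monotone weighted threshold functions," *Information Processing Letters*, vol. 97, 2006.

[14] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoretical Computer Science*, vol. 47, 1986.

[15] D. Marx, "Completely inapproximable monotone and antimonotone parameterized problems," *Journal of Computer and System Sciences*, vol. 79, 2013.

[16] S. Destercke, D. Dubois, and E. Chojnacki, "Unifying practical uncertainty representations – I: Generalized p-boxes," *International Journal of Approximate Reasoning*, vol. 49, pp. 649–663, 2008.

[17] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Mathematics*, vol. 13, 1975.

[18] L. Adleman, "Two theorems on random polynomial time," in *Proc. FOCS*, 1978.
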